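# Distributed Stochastic Optimization over Graphons: A Short Proof of Uniform Mean-Square Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the stochastic gradient descent and gradient tracking algorithms of Chen, Li and Zong for a continuum of nodes coupled by a graphon. Their main result is that the states converge to the minimizer of the global cost, and the tracking variables to zero, in mean square and uniformly over the nodes. We prove it for both algorithms with one Lyapunov function. Adding an atom at a given node to Lebesgue measure keeps the mean-field Laplacian coercive, so one energy estimate controls that node directly. The maximum of a multiple of this energy and the squared error of the network average then tends to zero. No variance estimate, a priori bound uniform in time, passage from $\mathcal L^2$- to $\mathcal L^\infty$-consensus, or decoupling lemma is needed. The proof allows more general gains and requires strong convexity only of the global cost.

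**Index Terms.** Graphon particle system, distributed optimization, gradient tracking, Lyapunov function.

## 1. Introduction

Distributed optimization asks the nodes of a network to minimize a sum of privately held costs by communicating with their neighbors. Chen, Li and Zong [1] studied this task for a continuum of nodes. The nodes are the points of $[0,1]$, and the network is a graphon, that is, a symmetric measurable map $A:[0,1]^2\to[0,1]$. Node $p$ holds a cost $V(p,x)$, which is $C^1$ in $x\in\mathbb R^n$ and integrable in $p$. The goal is to find the minimizer $x^*$ of

$$V(x)=\int_0^1V(p,x)\,dp. \tag{1}$$

For a family $u=(u_p)_{p\in[0,1]}$ of random vectors, define the average and the mean-field Laplacian by

$$\bar u=\int_0^1E[u_p]\,dp,\qquad (\mathbb Lu)_p=\int_0^1A(p,q)\big(u_p-E[u_q]\big)\,dq. \tag{2}$$

In this notation, the distributed stochastic gradient descent (D-SGD) algorithm of [1] is

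$$dx_p=\big[-\alpha_1(\mathbb Lx)_p-\alpha_2\nabla_xV(p,x_p)\big]dt-\alpha_2\Sigma_1\,dw_p, \tag{3}$$

and the distributed stochastic gradient tracking (D-SGT) algorithm is

$$\begin{aligned}
dz_p&=\big[-\beta_3(\mathbb Lz)_p-\beta_1y_p+\beta_1\beta_3(\mathbb Ly)_p\big]dt,\\
dy_p&=\big[-\beta_3(\mathbb Ly)_p+\beta_2\eta_p\big]dt+\beta_2'\nabla_xV(p,z_p)\,dt+\beta_2\nabla_x^2V(p,z_p)\,dz_p,
\end{aligned} \tag{4}$$

with $E[y_p(0)]=E[\nabla_xV(p,z_p(0))]$. The gains $\alpha_i,\beta_i$ are deterministic functions of time, and $\Sigma_1\in\mathbb R^{n\times n}$. On the underlying filtered probability space, $w_p$ is a standard Brownian motion and $\eta_p$ is a continuous adapted process. Algorithm (4) presupposes that the Hessian exists.

We treat both algorithms as perturbed consensus systems of the form

$$du_p=a(t)\big[-(\mathbb Lu)_p+r_p(t)\big]dt+\sigma(t)\,dw_p. \tag{5}$$

The long-time behavior of graphon particle systems was studied by Bayraktar and Wu [3] under a dissipativity condition. For deterministic graphon models, Bonnet, Pouradier Duteil and Sigalotti [4] related connectivity to a spectral gap, and used a lower bound on the degrees to pass from $\mathcal L^2$- to $\mathcal L^\infty$-consensus.

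The main result of [1], Theorems 3.2 and 3.4 there, is that $x_p,z_p\to x^*$ and $y_p\to0$ in mean square, uniformly in $p$. Its proof, the only one we know of, establishes separately that the variances vanish, that the second moments stay bounded, that the means reach consensus in $\mathcal L^2$, that they do so in $\mathcal L^\infty$, and that their average tends to $x^*$. For D-SGT it also needs a second boundedness argument and a decoupling lemma. We replace these stages with three observations.

- **One energy measures all disagreement.** We integrate $E\|u_q-\bar u\|^2$ against a multiple of Lebesgue measure plus an atom at $p$. The Laplacian is coercive for this energy, uniformly in $p$. The variances and both kinds of consensus are thus handled by one estimate.
- **A maximum removes the need for a priori bounds.** We compare a multiple of this energy with the squared error of the average. Whichever is larger decreases, unless both are already small.
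- **Tracking needs no analysis of its own.** After the usual change of variables, all coupling terms in (4) belong to the remainder $r_p$ in (5). Only their size and their average matter.

Several ingredients are borrowed. Splitting the error into disagreement and the error of the average is standard on finite graphs. The closest such argument we know is that of Choi and Kim [5, Theorem 4.1], who bound deterministic decentralized gradient descent by an invariant rectangle for these two errors, assuming strong convexity only of the total cost. Taking the maximum of two Lyapunov functions is the small-gain construction of Jiang, Mareels and Wang [6]. The minimum degree is used to control a single node in [4] and [1]. The change of variables for (4) is the one in [1]; see [7] for finite graphs.

Section 2 contains the setting and two elementary lemmas. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices, and they invoke no result of the papers cited.

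**Notation.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $|B|$ the Lebesgue measure of $B$, and $\delta_p$ the Dirac measure at $p$. Integrals over nodes are taken on $[0,1]$. The letter $C$ denotes constants independent of $p$ and $t$.

## 2. Preliminaries

By a *solution* of (3), (4) or (5) we mean a family of continuous adapted processes satisfying the equation, such that the law of the state at each time is measurable in $p$, and its second moment is bounded on $[0,1]\times[0,T]$ for every finite $T$. This is the setting of [1], which takes these properties from the well-posedness theory in [2]. Our results hold for every solution. Sample paths are never integrated over $p$.

The operator $\mathbb L$ is linear and annihilates deterministic constant families. Since $A$ is symmetric and $0\le A\le1$,

$$\overline{\mathbb Lu}=0,\qquad E\|(\mathbb Lu)_p\|^2\le 2E\|u_p\|^2+2\int E\|u_q\|^2dq. \tag{6}$$

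Let $d(p)=\int A(p,q)\,dq$ be the degree of $p$. For real $f\in L^2([0,1])$, put

$$\mathcal E(f)=\frac12\iint A(p,q)\big(f(p)-f(q)\big)^2dp\,dq=\int d(p)f(p)^2dp-\iint A(p,q)f(p)f(q)\,dp\,dq.$$

The algebraic connectivity is $\lambda_2=\inf\{\mathcal E(f):\int f=0,\ \int f^2=1\}$.

**Definition 2.1.** The graphon $A$ is *connected* if

(i) $\int_{B\times B^c}A>0$ for every measurable $B$ with $0<|B|<1$;

(ii) $d_0:=\inf_p d(p)>0$.

The next lemma is of a known kind (compare [4, Section 5.1]). We include a proof for completeness.

**Lemma 2.1.** *If $d_0>0$, then $A$ is connected if and only if $\lambda_2>0$.*

**Remark 2.1.** Condition (i) is the usual one for graphons; see, e.g., [8]. In [1] it is phrased with finite chains of nodes. Connectivity is there stated to be equivalent to $\lambda_2>0$, and is used only through $\lambda_2>0$ and $d_0>0$. By Lemma 2.1, these two inequalities are exactly Definition 2.1.

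The chain formulation must be read so that null sets do not count. For example, the indicator of $[0,\frac12]^2\cup[\frac12,1]^2$ joins all nodes through the node $\frac12$, but violates (i). No convergence theorem can dispense with (i). If it fails for $B$, take $V(p,x)=\frac12(x-\mathbf 1_B(p))^2$ and no noise. Started from $x_p=z_p=\mathbf 1_B(p)$ and $y_p=0$, almost every node stays where it is, although $x^*=|B|$.

**Assumption 2.1.**

(i) $A$ is connected.

(ii) There are constants $\kappa,\sigma_v,C_v>0$ such that, for every $p$, the map $\nabla_xV(p,\cdot)$ is $\kappa$-Lipschitz and $\|\nabla_xV(p,x)\|\le\sigma_v\|x\|+C_v$ for all $x$.

(iii) There is $\kappa_2>0$ such that $(x-x')^{\mathsf T}(\nabla V(x)-\nabla V(x'))\ge\kappa_2\|x-x'\|^2$ for all $x,x'$.

By (ii), $\nabla V(x)=\int\nabla_xV(p,x)\,dp$, and hence $\kappa_2\le\kappa$. In [1], inequality (iii) is required of every local cost, which implies our version by integration. Convexity enters the proof only through the following lemma.

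**Lemma 2.2.** *Let Assumption 2.1 (ii)–(iii) hold, and let $(x_p)$ have measurable laws and bounded second moments. Put $g_p=\nabla_xV(p,x_p)$ and $K=2\kappa^2/\kappa_2^2$. Then*

$$2(\bar x-x^*)^{\mathsf T}\bar g\ \ge\ \frac{\kappa_2}{2}\Big(2\|\bar x-x^*\|^2-K\int E\|x_p-\bar x\|^2dp\Big).$$

## 3. Main Results

We first give a convergence criterion for (5), and then apply it to the two algorithms.

### A. Convergence of Perturbed Consensus Systems

For a connected graphon, set

$$\lambda=\min\{\lambda_2,d_0\}\in(0,1],\qquad \nu_p(dq)=\delta_p(dq)+\lambda^{-2}\,dq.$$

The key point is that the atom does not destroy the spectral gap.

**Lemma 3.1.** *Let $A$ be connected, and let $(v_q)$ have measurable laws, bounded second moments and $\bar v=0$. Then, for every $p\in[0,1]$,*

$$2\int E\big[v_q^{\mathsf T}(\mathbb Lv)_q\big]\,\nu_p(dq)\ \ge\ \lambda\int E\|v_q\|^2\,\nu_p(dq).$$

**Assumption 3.1.** In (5), the gain $a>0$ and the matrix $\sigma$ are deterministic and continuous. Each $r_p$ is progressively measurable, and $E[r_p(t)]$ is measurable in $(p,t)$. There is a positive continuous function $\varepsilon$, with $\varepsilon(t)\to0$ as $t\to\infty$, such that for all $p$ and $t$

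$$E\|r_p\|^2+\frac{\|\sigma\|_F^2}{a}\le\varepsilon h_p,\qquad\text{where}\quad h_p=1+E\|u_p\|^2+\int E\|u_q\|^2dq. \tag{7}$$

For a solution of (5), define the following functions of time:

$$S=\|\bar u\|^2,\qquad D_p=E\|u_p-\bar u\|^2,\qquad D=\int D_q\,dq,\qquad W_p=\int D_q\,\nu_p(dq)=D_p+\lambda^{-2}D.$$

**Lemma 3.2.** *Under Assumptions 2.1 (i) and 3.1, the functions $S$ and $W_p$ are locally Lipschitz. With $C_0=72\lambda^{-3}$, for every $p$ and almost every $t$,*

$$W_p'\le a\Big[-\frac\lambda2W_p+C_0\,\varepsilon\,(1+S+W_p)\Big]. \tag{8}$$

**Theorem 3.1.** *Let Assumptions 2.1 (i) and 3.1 hold. Suppose that, for almost every $t$,*

$$S'\le-b\,(2S-KD), \tag{9}$$

*where $K\ge1$ is a constant, $b\ge0$ is continuous, and $\int_0^\infty\min\{a,b\}\,dt=\infty$. Then*

$$\lim_{t\to\infty}\sup_{p\in[0,1]}E\|u_p(t)\|^2=0.$$

**Remark 3.1.** The Lyapunov function is $\max\{S,KW_p\}$. Adding (8) and (9) would force us to compare $a\varepsilon$ with $b$, which the hypotheses do not allow. With a maximum, only one of the two inequalities is used at any given time.

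The same estimates have two by-products, neither of which is needed for the convergence theorems.

**Corollary 3.1.** *Let Assumptions 2.1 (i) and 3.1 hold.*

*(i) If $\int_0^\infty a\,dt=\infty$ and $\bar u$ is bounded, then $\sup_pE\|u_p(t)-\bar u(t)\|^2\to0$.*

*(ii) Under the hypotheses of Theorem 3.1, for all large $t$,*

$$\sup_pE\|u_p(t)\|^2\le C\sup_{s\ge t/2}\varepsilon(s)+C\exp\Big(-\frac\lambda4\int_{t/2}^t\min\{a,b\}\,ds\Big).$$

**Remark 3.2.** Part (i) contains the $\mathcal L^\infty$-consensus theorem [1, Theorem 3.1]. The system there, with coefficients $c_1,\dots,c_5$, has the form (5) with $a=c_1$ and $\varepsilon=O\big((c_2^2+\dots+c_5^2)/c_1^2+e^{-t}\big)$. Its moment hypothesis bounds $\bar u$, so its hypothesis of $\mathcal L^2$-consensus can be dropped.

### B. Convergence of the D-SGD Algorithm

**Assumption 3.2.** The gains $\alpha_1,\alpha_2$ are positive and continuous, $\alpha_1$ is bounded, $\alpha_2/\alpha_1\to0$, and $\int_0^\infty\alpha_2\,dt=\infty$.

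**Theorem 3.2.** *Under Assumptions 2.1 and 3.2, every solution of (3) satisfies*

$$\lim_{t\to\infty}\sup_{p\in[0,1]}E\|x_p(t)-x^*\|^2=0.$$

**Remark 3.3.** This contains [1, Theorem 3.2], which also requires $\alpha_1\to0$ and $\int_0^\infty\alpha_2^2\,dt<\infty$. Our proof gives $\varepsilon=C(\alpha_2/\alpha_1)^2$ and $b=\kappa_2\alpha_2/2$. For $\alpha_i=(1+t)^{-\theta_i}$ with $0\le\theta_1<\theta_2<1$, Corollary 3.1 (ii) therefore yields the rate $O(t^{-2(\theta_2-\theta_1)})$.

### C. Convergence of the D-SGT Algorithm

**Assumption 3.3.** The gains $\beta_1,\beta_2,\beta_3$ are positive and continuous, and $\beta_2$ is differentiable with $\beta_2(0)=1$. Moreover, $\beta_3$ is bounded, $(\beta_1+\beta_2)/\beta_3\to0$, and $\int_0^\infty\beta_1\beta_2\,dt=\infty$.

**Assumption 3.4.** $E[\eta_p(t)]=0$ for all $p$ and $t$, and $\sup_{p,t}E\|\eta_p(t)\|^2<\infty$.

**Theorem 3.3.** *Under Assumptions 2.1, 3.3 and 3.4, every solution of (4) satisfies*

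$$\lim_{t\to\infty}\sup_{p\in[0,1]}E\|z_p(t)-x^*\|^2=0,\qquad\lim_{t\to\infty}\sup_{p\in[0,1]}E\|y_p(t)-\nabla V(x^*)\|^2=0.$$

**Remark 3.4.** This contains [1, Theorem 3.4]. The conditions $\beta_3\to0$, $\beta_1/\beta_3\to0$ and $\beta_2/\beta_1\to0$ imposed there imply that $\beta_3$ is bounded and $(\beta_1+\beta_2)/\beta_3\to0$. For both algorithms, uniform boundedness of the second moments and $\mathcal L^\infty$-consensus are now immediate consequences of convergence.

## 4. Conclusions and Future Works

Uniform mean-square convergence of both algorithms follows from a coercivity inequality, one application of Itô's formula, and a two-case estimate for a maximum. We have not treated the discretization estimate [1, Theorem 3.3], a separate result under additional regularity assumptions. It would be natural to try the same Lyapunov function on the discretized algorithms and on time-varying graphons.

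## Appendix I

*Proof of Lemma 2.1.* If Definition 2.1 (i) fails for $B$, then $\mathcal E(\mathbf 1_B-|B|)=0$, so $\lambda_2=0$.

Conversely, suppose that $\lambda_2=0$. Take $f_k$ with $\int f_k=0$, $\int f_k^2=1$ and $\mathcal E(f_k)\to0$. Along a subsequence, $f_k$ converges weakly to some $f$ with $\int f=0$. The form $\mathcal E$ is convex and continuous, hence weakly lower semicontinuous, so $\mathcal E(f)=0$. The integral operator with kernel $A$ is Hilbert–Schmidt, hence compact. Therefore

$$\iint A(p,q)f(p)f(q)\,dp\,dq=\lim_k\Big(\int d(p)f_k(p)^2dp-\mathcal E(f_k)\Big)\ge d_0>0.$$

Thus $f\ne0$, and $B=\{f>0\}$ satisfies $0<|B|<1$. On $B\times B^c$ we have $f(p)\ne f(q)$, so $\mathcal E(f)=0$ forces $A=0$ almost everywhere on that set. ∎

*Proof of Lemma 2.2.* Put $e=\bar x-x^*$ and $\Delta=\int E\|x_p-\bar x\|^2dp$. The Lipschitz condition gives $\|\bar g-\nabla V(\bar x)\|\le\kappa\sqrt\Delta$. Since $\nabla V(x^*)=0$, strong convexity gives

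$$2e^{\mathsf T}\bar g\ge2\kappa_2\|e\|^2-2\kappa\|e\|\sqrt\Delta\ge\kappa_2\|e\|^2-\frac{\kappa^2}{\kappa_2}\Delta.\qquad∎$$

## Appendix II

*Proof of Lemma 3.1.* Write $\mu_q=E[v_q]$, $D_q=E\|v_q\|^2$, $D=\int D_q\,dq$, and

$$Q_q=E\big[v_q^{\mathsf T}(\mathbb Lv)_q\big]=d(q)D_q-\int A(q,s)\,\mu_q^{\mathsf T}\mu_s\,ds.$$

At the node $p$, the degree bound and the Cauchy–Schwarz inequality give

$$2Q_p\ge2\lambda D_p-2\sqrt{D_pD}\ge\lambda D_p-\lambda^{-1}D.$$

Each coordinate $\mu^i$ of $\mu$ has integral zero, and $D_q\ge\|\mu_q\|^2$. Hence

$$\int Q_q\,dq=\int d(q)\big(D_q-\|\mu_q\|^2\big)dq+\sum_i\mathcal E(\mu^i)\ge\lambda D.$$

Together these yield $2Q_p+2\lambda^{-2}\int Q_q\,dq\ge\lambda(D_p+\lambda^{-2}D)$. ∎

*Proof of Lemma 3.2.* Averaging (5) and using (6) gives $\bar u'=a\bar r$. Thus $v_q=u_q-\bar u$ satisfies $\bar v=0$ and

$$dv_q=a\big[-(\mathbb Lv)_q+r_q-\bar r\big]dt+\sigma\,dw_q.$$

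On bounded time intervals, $v_q$ and its drift have second moments bounded uniformly in $q$. So the stochastic integral in Itô's formula for $\|v_q\|^2$ has mean zero. With $Q_q$ as above, for almost every $t$,

$$D_q'=-2aQ_q+2aE\big[v_q^{\mathsf T}(r_q-\bar r)\big]+\|\sigma\|_F^2.$$

The same bounds show that $\bar u$, $E[v_q]$ and $D_q$ are locally Lipschitz in $t$, uniformly in $q$. In particular, $S$ and $W_p$ are locally Lipschitz, and $D_q$ and $Q_q$ are measurable in $(q,t)$.

By (7), $\|\bar r\|^2\le\varepsilon\int h_s\,ds\le2\varepsilon h_q$ for every $q$. Young's inequality in the form

$$2v_q^{\mathsf T}(r_q-\bar r)\le\frac\lambda2\|v_q\|^2+\frac4\lambda\big(\|r_q\|^2+\|\bar r\|^2\big),$$

together with (7), then gives

$$D_q'\le a\Big[-2Q_q+\frac\lambda2D_q+\frac{12}{\lambda}\,\varepsilon h_q\Big]. \tag{10}$$

Integrate (10) against $\nu_p(dq)$, applying Fubini's theorem to its time-integrated form. By Lemma 3.1, the first two terms in the bracket contribute at most $-\frac\lambda2W_p$. For the third, note that $E\|u_q\|^2\le2S+2D_q$ and $\int E\|u_s\|^2ds=S+D$. Since $\nu_p$ has mass at most $2\lambda^{-2}$,

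$$\int h_q\,\nu_p(dq)\le2\lambda^{-2}(1+3S+D)+2W_p\le6\lambda^{-2}(1+S+W_p).$$

This proves (8). ∎

*Proof of Theorem 3.1.* Let $M_p=\max\{S,KW_p\}$, which is locally Lipschitz. At almost every $t$, the functions $M_p$, $S$ and $W_p$ are all differentiable. At such a time, $M_p'$ equals the derivative of any entry attaining the maximum, because their difference has a minimum there.

Fix $\rho\in(0,1]$. Choose $T$, independently of $p$, such that

$$\varepsilon(t)\le\frac{\lambda\rho}{12KC_0}\qquad\text{for all }t\ge T. \tag{11}$$

Consider a time $t>T$ of differentiability with $M_p(t)>\rho$.

- If $M_p=S$, then $KD\le KW_p\le S$, and (9) gives $M_p'\le-bM_p$.
- If $M_p=KW_p$, we use $1+S+W_p\le3M_p/\rho$. Then (8) and (11) give $M_p'\le-\frac\lambda4aM_p$.

Put $\gamma=\frac\lambda4\min\{a,b\}$ and $\phi=\max\{M_p-\rho,0\}$. The two cases show that $\phi'\le-\gamma\phi$ almost everywhere on $[T,\infty)$, since $\phi'=0$ almost everywhere on $\{\phi=0\}$. Hence

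$$M_p(t)\le\rho+M_p(T)\exp\Big(-\int_T^t\gamma\,ds\Big),\qquad t\ge T. \tag{12}$$

Now $\sup_pM_p(T)<\infty$, $\int_T^\infty\gamma\,ds=\infty$, and $E\|u_p\|^2\le2S+2D_p\le4M_p$. So $\limsup_{t\to\infty}\sup_pE\|u_p(t)\|^2\le4\rho$, and $\rho$ is arbitrary. ∎

*Proof of Corollary 3.1.* (i) Fix $\rho>0$. Since $S$ is bounded, (8) gives $W_p'\le-\frac\lambda4a(W_p-\rho)$ after a time independent of $p$. Integrating, we get $\limsup_{t\to\infty}\sup_pW_p(t)\le\rho$.

(ii) By (12) with $\rho=1$, we have $\sup_{p,t}M_p(t)<\infty$. Apply (12) again with $T=t/2$ and $\rho=12KC_0\lambda^{-1}\sup_{s\ge t/2}\varepsilon(s)$, which is at most $1$ for large $t$. ∎

## Appendix III

In both proofs below, $E[r_p(t)]$ is measurable in $p$ and continuous in $t$, hence jointly measurable. It remains to check (7), (9) and the condition on $b$. We take $K=2\kappa^2/\kappa_2^2\ge1$.

*Proof of Theorem 3.2.* Put $u_p=x_p-x^*$ and $g_p=\nabla_xV(p,x_p)$. Then (3) has the form (5), with

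$$a=\alpha_1,\qquad r_p=-\frac{\alpha_2}{\alpha_1}\,g_p,\qquad\sigma=-\alpha_2\Sigma_1.$$

Since $\|g_p\|\le C(1+\|u_p\|)$ and $\alpha_1$ is bounded, (7) holds with $\varepsilon=C(\alpha_2/\alpha_1)^2$.

Averaging (3) gives $\bar x'=-\alpha_2\bar g$, so Lemma 2.2 gives (9) with $b=\kappa_2\alpha_2/2$. We have $b\le a$ for large $t$ and $\int_0^\infty b\,dt=\infty$. Theorem 3.1 therefore applies. ∎

*Proof of Theorem 3.3.* Put $g_p=\nabla_xV(p,z_p)$ and $\tilde y_p=y_p-\beta_2g_p$. Since $z_p$ has no martingale part, the last two terms in the second equation of (4) add up to $d(\beta_2g_p)$. Thus

$$d\tilde y_p=\big[-\beta_3(\mathbb Ly)_p+\beta_2\eta_p\big]dt. \tag{13}$$

It follows that $u_p=(z_p-x^*,\tilde y_p)\in\mathbb R^{2n}$ solves (5), with $a=\beta_3$, $\sigma=0$ and

$$r_p=\Big(-\frac{\beta_1}{\beta_3}\,y_p+\beta_1(\mathbb Ly)_p,\ \ \frac{\beta_2}{\beta_3}\,\eta_p-\beta_2(\mathbb Lg)_p\Big).$$

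All the gains are bounded, so $\|g_p\|+\|y_p\|\le C(1+\|u_p\|)$. By (6) and Assumption 3.4, each of $y_p$, $(\mathbb Ly)_p$, $\eta_p$ and $(\mathbb Lg)_p$ has second moment at most $Ch_p$. Hence (7) holds with $\varepsilon=C(\beta_1+\beta_2)^2/\beta_3^2$.

The average of $\tilde y$ is zero at time $0$, by the initial condition and $\beta_2(0)=1$. It stays zero by (13), (6) and $E[\eta_p]=0$. Consequently,

$$S=\|\bar z-x^*\|^2,\qquad\bar z'=-\beta_1\bar y=-\beta_1\beta_2\,\bar g.$$

Since $\int E\|z_p-\bar z\|^2dp\le D$, Lemma 2.2 gives (9) with $b=\kappa_2\beta_1\beta_2/2$. Again $b\le a$ for large $t$ and $\int_0^\infty b\,dt=\infty$. Theorem 3.1 yields $\sup_pE\|u_p\|^2\to0$, which contains the first assertion.

Finally, $\beta_2\to0$, and so

$$\sup_pE\|y_p\|^2\le2\sup_pE\|u_p\|^2+C\beta_2^2\Big(1+\sup_pE\|u_p\|^2\Big)\longrightarrow0.$$

As $\nabla V(x^*)=0$, this is the second assertion. ∎
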